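\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bT}{\boldsymbol{T}}
\newcommand{\bC}{\boldsymbol{C}}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\title{Dimension-Free Consistency of Filters Based on Half-space Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An outlier filter is consistent when it flags a vanishing proportion of a clean sample. \citet{SA} proved this property for the half-space depth filter, for elliptical data of fixed dimension $p$. Uniform laws of large numbers extend their argument to $p=o(n)$, where $n$ is the sample size, and fail beyond that range. Here we remove every restriction on the dimension. For elliptical families we give a necessary and sufficient condition for consistency along all sequences $p=p(n)$. When it holds and $p\to\infty$, the initial estimators of location and scatter need not be consistent. For an arbitrary log-concave distribution, used as its own reference, the expected proportion of false flags is at most $Ce^{-cp}/\sqrt n$ for all $n$ and $p$, with universal constants. The normal distribution shows that this form is optimal. For Student's distribution with $\nu$ degrees of freedom, the worst rate over all dimensions has exponent $\min\{1/2,\nu/(\nu+2)\}$.
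\end{abstract}

\section{Introduction}

Multivariate data may contain outlying rows, as in the Tukey--Huber model, and outlying cells, as in the model of \citet{Alqallaf}. A common remedy is to pass the data through a filter and to apply a robust estimator to what is left. The first requirement on a filter is that it should leave clean data almost untouched.

\citet{GY} let the data decide how many observations to discard, by comparing an empirical tail with a reference tail. \citet{ALYZ} used this device on single cells, and \citet{LYZ} on pairs of cells. \citet{SA} replaced the tail probabilities by depth functions and obtained filters of any dimension. Their main example, the HS-filter, uses the half-space depth. Their Proposition 2 shows that the number $n_0$ of flagged observations satisfies $n_0/n\to0$ if the reference depth dominates the true depth in the tail and
\begin{itemize}
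\item the dimension $p$ is fixed;
\item the distribution is elliptical;
\item the initial estimators of location and scatter are consistent.
\end{itemize}
Their simulations, however, run the $p$-variate filter with $n=10p$ and $p$ up to $50$. One of their examples is skew-normal, and they suggest data with $n\approx2p$ for further study.

The proof of \citet{SA} rests on the uniform convergence of the sample depth \citep{DG}. Quantitative versions are given by \citet{BF} and \citet{CGR}, and the error is at most of order $\sqrt{p/n}$. \citet{Brunel} studies the depth regions, \citet{MS} the deepest region, and \citet{SKV} the tails. Uniform convergence over half-spaces breaks down when $p$ is proportional to $n$, even for normal data \citep{BKN}. In another direction, \citet{BGP} showed that most points of a log-concave distribution have exponentially small population depth, given the slicing theorem of \citet{KL}. \citet{BLO} showed that most points also have small random Tukey depth. These results concern typical points, whereas the filter involves the sample depth at the worst point of the tail region.

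Here we prove consistency with no relation between $p$ and $n$. To our knowledge, the following are the first results of this kind for depth filters.
\begin{itemize}
\item For an elliptical family, consistency along every sequence $p(n)$ holds if and only if the change in depth between $x$ and $2x$ tends to zero, uniformly over the tail region, as $p\to\infty$ (Theorem \ref{th:ell}). Every fixed scale mixture of normals has this property, but some elliptical families do not.
\item For log-concave distributions no symmetry is needed, and $\E(n_0/n)\le Ce^{-cp}/\sqrt n$ (Theorem \ref{th:lc}). Once $p$ exceeds a constant multiple of $\log n$, with high probability no observation at all is flagged.
\end{itemize}

Section \ref{sec:filter} defines the filter and collects standard facts. Sections \ref{sec:ell} and \ref{sec:lc} treat elliptical and log-concave distributions. Section \ref{sec:ex} applies the results to the normal, Student and skew-normal models, with matching lower bounds for the first two. Section \ref{sec:concl} concludes.

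\section{Half-space Depth Filters in Growing Dimension}
\label{sec:filter}

Let $X,X_1,\dots,X_n$ be independent with distribution $F_0$ on $\R^p$, and let $\hat F_n$ be the empirical distribution of $X_1,\dots,X_n$. The reference distribution $F$ may depend on the data. Both $F_0$ and $F$ have densities. The half-space depth is
\[
D_F(x)=\inf\{F(H): H\text{ a closed half-space containing }x\},
\]
and we write $D_0$ and $D_n$ for the depths of $F_0$ and $\hat F_n$. The regions $\{D_F\ge\alpha\}$ are convex. We put $H_{u,r}=\{y:u^\top y\ge r\}$ for a unit vector $u$. The letters $c,C$ denote positive constants, which may change from line to line and are universal unless we say otherwise.

\begin{definition}[\citealp{SA}, Section 4]
Fix $\beta\in[1/2,1)$. Let $\alpha(F)$ be the largest $\alpha$ with $F\{D_F\ge\alpha\}\ge\beta$, and let $C^\beta(F)=\{D_F<\alpha(F)\}$. The HS-filter flags the $n_0=\lfloor nd_n\rfloor$ observations of smallest reference depth, where
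\[
d_n=\sup_{x\in C^\beta(F)}\{D_n(x)-D_F(x)\}^+ .
\]
\end{definition}

In limit statements $p$ and $F_0$ may vary with $n$. Almost sure limits come from the Borel--Cantelli lemma, so the joint law of the samples for different $n$ is irrelevant. All such statements also apply along subsequences. The extent to which the reference fails to dominate is measured by
\[
b_n=\sup_{x\in C^\beta(F)}\{D_0(x)-D_F(x)\}^+ .
\]

For $0<s\le1$, let $Z_n(s)$ be the supremum of $|\hat F_n(Q)-F_0(Q)|$ over sets $Q$ with $F_0(Q)\le s$ that are closed half-spaces or differences of two closed half-spaces. This class has VC dimension at most $Cp$. The maximal inequality for VC classes \citep[Proposition 2.1]{GG} therefore gives
\begin{equation}\label{eq:vc}
\E Z_n(s)\le C\sqrt{\frac{sp\log(e/s)}{n}}+C\,\frac{p\log(e/s)}{n}.
\end{equation}
By the bounded differences inequality, $Z_n(1)\to0$ a.s.\ when $p/n\to0$. Testing $D_n(x)$ on a half-space that nearly attains $D_0(x)$, we get
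\begin{equation}\label{eq:basic}
\sup_{x:\,D_0(x)<s}\{D_n(x)-D_0(x)\}^+\le Z_n(s),\qquad d_n\le b_n+Z_n(1).
\end{equation}
At the other extreme the sample depth degenerates, as is well known:
\begin{equation}\label{eq:flat}
\sup_xD_n(x)\le1/n\quad\text{a.s., if }p\ge n .
\end{equation}
Indeed, the observations are then the vertices of a simplex, outside which $D_n=0$. A point $x$ of the simplex has a positive barycentric coordinate $\lambda_i(x)$, and $\{\lambda_i\ge\lambda_i(x)\}$ contains only $X_i$. The difficulty lies between these two regimes.

\section{Elliptically Symmetric Distributions}
\label{sec:ell}

Let $F_0$ be elliptical with location $\mu_0$ and scatter $\Sigma_0$. By affine invariance we take $\mu_0=0$ and $\Sigma_0=I$ in the proofs. Then $D_0(x)=S(|x|)$, where $S(r)=F_0(H_{u,r})$ does not depend on $u$. For $p\ge3$ a coordinate of $X$ has a density that is a mixture of densities proportional to $(1-t^2/\rho^2)^{(p-3)/2}$ on $(-\rho,\rho)$. Hence $S$ is convex on $[0,\infty)$.

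\subsection{A lower bound for the sample depth}

To show that the filter does flag clean observations, one overloaded half-space is not enough. We need a point such that every half-space containing it is overloaded relative to the population depth. We find a direction by Sudakov minoration and then localize the empirical process around it. A related localization, near the median, is used by \citet{MS}.

The minoration we need is due to Talagrand \citep[see][Chapter 5]{Tal}. If $t_1,\dots,t_N\in[-1,1]^n$ have mutual Euclidean distances at least $\rho$, and $\varepsilon$ is a vector of independent random signs, then
\begin{equation}\label{eq:sud}
\E\max_j\varepsilon^\top t_j\ge c\min\{\rho\sqrt{\log N},\rho^2\}.
\end{equation}

\begin{proposition}\label{pr:lower}
There are universal constants $p_0,c_1,C_1$ with the following property. Let $F_0$ be spherical, $p\ge p_0$ and $r>0$, with $S(r)>0$. Put
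\[
a=S(r),\quad w=S(r)-S(2r),\quad A=F_0\{y:y_1^2+y_2^2\ge r^2\},\quad \ell=\log(e/a).
\]
If $n\ge C_1p\,\ell^5A^4/(a^3w^2)$, then with probability at least $1/2$
\[
\sup_{|x|=r}\{D_n(x)-D_0(x)\}\ge c_1\sqrt{ap/n}.
\]
\end{proposition}

\begin{proof}
Write $\sigma=\sqrt{ap/n}$. Since $w\le a\le A$, we have $na\ge C_1p\ell^5$.

Let $u,v$ be unit vectors at angle $\phi\in[0,\pi]$. Project $X$ on a plane containing them and condition on the norm of the projection. On the resulting circle, $H_{u,r}$ and $H_{v,r}$ cut arcs of the same angle $\vartheta\le\pi$, whose centres are $\phi$ apart. Moreover $\vartheta=0$ if the radius is below $r$. Thus $a=\E\vartheta/(2\pi)$ and $F_0(H_{u,r}\setminus H_{v,r})=\E\min(\vartheta,\phi)/(2\pi)$, so that
\begin{equation}\label{eq:arcs}
\phi a/\pi\le F_0(H_{u,r}\setminus H_{v,r})\le\phi A .
\end{equation}

\emph{Step 1: an overloaded half-space.} A spherical cap of angle $\pi/3$ has normalized measure at most $e^{-p/8}$. So there are $N=\lceil e^{p/8}\rceil$ unit vectors $u_j$ with mutual angles at least $\pi/3$. Write $X_i=\varepsilon_iY_i$, with $Y_i\sim F_0$ and random signs $\varepsilon_i$, all independent. Put $t_{ji}=1\{u_j^\top Y_i\ge r\}-1\{u_j^\top Y_i\le-r\}$. Then
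\[
n\hat F_n(H_{u_j,r})=\tfrac12|t_j|^2+\tfrac12\varepsilon^\top t_j .
\]
The first term has mean $na$ and variance at most $na/2$. Call $j$ good if this term is within $4\sqrt{na}$ of $na$. By the inequalities of Chebyshev and Markov, at least half of the indices are good with probability at least $15/16$.

Next, $|t_j-t_k|^2$ is at least the number of $Y_i$ in $H_{u_j,r}\setminus H_{u_k,r}$, a set of probability at least $a/3$ by \eqref{eq:arcs}. By Chernoff's bound, $|t_j-t_k|^2\ge na/6$ for all $j\ne k$, except with probability $N^2e^{-na/24}\le1/16$.

Condition on $Y_1,\dots,Y_n$ for which both events occur, and let $M$ be the maximum of $\varepsilon^\top t_j$ over good $j$. By \eqref{eq:sud}, $M$ has mean at least $c\sqrt{nap}$. By the Efron--Stein inequality, its variance is at most $4\max_{j\text{ good}}|t_j|^2\le16na$. If $p_0$ is large, $M$ exceeds half its mean with probability at least $7/8$, and this dominates the error $4\sqrt{na}$. Hence there is a universal $c_0$ such that, with probability at least $3/4$,
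\begin{equation}\label{eq:over}
\hat F_n(H_{u,r})\ge a+c_0\sigma\quad\text{for some unit vector }u .
\end{equation}

\emph{Step 2: all half-spaces through $ru$.} For $\eta\in(0,1)$ put $s=\eta a/\ell$ and $\phi_0=s/A<1$. Since $\log(e/s)\le2\ell\log(e/\eta)$, \eqref{eq:vc} gives
\[
\E Z_n(s)\le C\sigma\Big\{\sqrt{\eta\log(e/\eta)}+C_1^{-1/2}\log(e/\eta)\Big\},\qquad \E Z_n(2a)\le C\sigma\sqrt\ell .
\]
The assumption on $n$ is equivalent to $w\phi_0^2\ge\eta^2\sqrt{C_1}\,\sigma\sqrt\ell$. Choose first $\eta$ small and then $C_1$ large. By Markov's inequality, with probability at least $3/4$,
\begin{equation}\label{eq:loc}
Z_n(s)\le c_0\sigma/4,\qquad Z_n(2a)\le w\phi_0^2/4-c_0\sigma .
\end{equation}

Suppose that \eqref{eq:over} and \eqref{eq:loc} hold. A half-space with $ru$ on its boundary has the form $H=H_{v,r\cos\phi}$, where $\phi$ is the angle between $u$ and $v$.

If $\phi\le\phi_0$, the two differences of $H_{u,r}$ and $H_{v,r}$ have equal probability, which is at most $s$ by \eqref{eq:arcs}. Therefore
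\[
\hat F_n(H)\ge\hat F_n(H_{v,r})\ge\hat F_n(H_{u,r})-2Z_n(s)\ge a+c_0\sigma/2 .
\]

If $\phi>\phi_0$, convexity of $S$ gives
\[
F_0(H)\ge S(r\cos\phi_0)\ge a+w(1-\cos\phi_0)\ge a+w\phi_0^2/4 .
\]
So $H$ contains a half-space of probability exactly $a+w\phi_0^2/4\le2a$, and \eqref{eq:loc} yields $\hat F_n(H)\ge a+c_0\sigma$. The two cases give $D_n(ru)\ge a+c_0\sigma/2$.
\end{proof}

\subsection{A necessary and sufficient condition}

Suppose that for each $p$ we are given an elliptical distribution $F_0$ and an elliptical location-scatter family. The reference $F$ is the member of this family with estimated location $\bT$ and scatter $\bC$. Write $|x|_{\bC}^2=x^\top\bC^{-1}x$. Then
\[
D_F(x)=S^*(|x-\bT|_{\bC}),\qquad C^\beta(F)=\{x:|x-\bT|_{\bC}>\tau_p\},
\]
where the marginal survival function $S^*$ and the radius $\tau_p>0$ do not depend on the data. The domination assumption of \citet{SA} reads
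\begin{equation}\label{eq:dom}
S(r)\le S^*(r)\qquad\text{for all }r>\tau_p .
\end{equation}
The decisive quantity turns out to be
\[
\omega_p=\sup_{r>\tau_p}\{S(r)-S(2r)\}.
\]

\begin{definition}
Let $0\le\delta<1$ and $K\ge1$. The estimators are $(\delta,K)$-adequate if, almost surely for all large $n$,
\[
|\bT-\mu_0|_{\bC}\le\delta\tau_p\qquad\text{and}\qquad\bC-K^{-2}\Sigma_0\ \text{is positive semidefinite}.
\]
\end{definition}

\begin{theorem}\label{th:ell}
Assume \eqref{eq:dom} for every $p$.
\begin{itemize}
\item[(a)] Let $\omega_p\to0$, and let $p=p(n)\to\infty$ at any rate. If the estimators are $(\delta,K)$-adequate for some fixed $\delta$ and $K$, then $n_0/n\to0$ a.s.
\item[(b)] Let $p/n\to0$. If the estimators are $(\delta,1+\delta)$-adequate for every $\delta\in(0,1)$, then $n_0/n\to0$ a.s.
\item[(c)] Let $F=F_0$ and $\limsup_p\omega_p>0$. Then there is an integer $k$ such that $\limsup_n n_0/n>0$ a.s.\ for $p=\lceil n/k\rceil$.
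\end{itemize}
In particular, for $F=F_0$ the filter is consistent along every sequence $p(n)$ if and only if $\omega_p\to0$.
\end{theorem}

\begin{proof}
Put $K'=K/(1-\delta)$. When the two inequalities of adequacy hold, every $x\in C^\beta(F)$ satisfies $K|x|\ge|x|_{\bC}\ge(1-\delta)|x-\bT|_{\bC}$. So $K'|x|>\tau_p$, and $D_F(x)\ge S(K'|x|)$ by \eqref{eq:dom}. Hence
\begin{equation}\label{eq:reduce}
d_n\le\sup_{|x|>\tau_p/K'}\{D_n(x)-S(K'|x|)\}^+ .
\end{equation}

(a) By \eqref{eq:flat} we may assume $3\le p<n$. Write $X=WU$ and $X_i=W_iU_i$, where $U$ is uniform on the sphere of radius $\sqrt p$ and independent of $W>0$. A coordinate $\xi$ of $U$ has density at most $1/2$, and is asymptotically standard normal. Fix $B\ge1$, and put $L=2B^3$ and $J=K'L$.

We first bound the population term from below. For $s>\tau_p/J$,
\[
\Pr(s\le W\le3s/2)\,\Pr(J\le\xi\le4J/3)\le S(Js)-S(2Js)\le\omega_p .
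\]
The second factor has a positive limit. Each interval $[r/L,Lr]$ is covered by a bounded number of intervals $[s,3s/2]$ with $s\ge r/L$. It follows that $\Pr(r/L\le W\le Lr)\to0$ uniformly in $r>\tau_p/K'$. Uniformly in such $r$, then,
\begin{equation}\label{eq:pop}
S(K'r)\ge\Pr(W>Lr)\Pr(\xi\ge K'/L)\ge\frac12\Pr(W\ge r/L)-\frac{K'}{2L}-o(1).
\end{equation}

Now let $x=ru$ with $|u|=1$. The half-space with normal $u$ may be overloaded, so we use two half-spaces that are almost parallel to $u$. Choose a unit vector $v\perp u$ in the plane of the first two coordinates, and put
\[
H_\pm=\{y:u^\top y\pm B^2v^\top y\ge r\}.
\]
Both contain $x$. Call the index $i$ regular if $|u^\top U_i|\le B$ and $1/B<|v^\top U_i|\le B$. For a regular index, one of the two numbers $u^\top U_i\pm B^2v^\top U_i$ is negative and the other is at most $L$. So $X_i$ belongs to at most one of $H_+$ and $H_-$, and to neither if $W_i<r/L$. Averaging over the two half-spaces,
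\[
D_n(x)\le\frac{\#\{i:W_i\ge r/L\}}{2n}+\frac{\#\{i\text{ not regular}\}}{n}.
\]
The last term is at most
\[
\frac{2}{B^2}\Big\|\frac1n\sum_iU_iU_i^\top\Big\|_{\rm op}+\frac{\#\{i:|v^\top U_i|\le1/B\}}{n}.
\]
The $U_i$ are isotropic and uniformly subgaussian, and $p<n$. Hence the operator norm is at most $C$ with probability at least $1-2e^{-n}$ \citep[Theorems 3.4.6 and 4.6.1]{Ver}. The two remaining counts involve only half-lines, and strips in one fixed plane. These classes have bounded VC dimension, so the proportions are a.s.\ uniformly within $o(1)$ of their means. Therefore a.s., uniformly in $x$,
\[
D_n(x)\le\frac12\Pr(W\ge r/L)+\frac CB+o(1).
\]
With \eqref{eq:reduce} and \eqref{eq:pop} this gives $\limsup d_n\le C/B+K'/(4B^3)$ a.s. Let $B\to\infty$.

(b) By \eqref{eq:basic} and \eqref{eq:reduce}, eventually $d_n\le Z_n(1)+\sup_{r>0}\{S(r)-S(K'r)\}$, where $K'$ is as close to $1$ as we like. For $p\ge3$, convexity bounds the supremum by $(K'-1)/2$. For $p=1,2$ it tends to zero as $K'\downarrow1$, because $t\mapsto S(e^t)$ is uniformly continuous.

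(c) There is $w_0>0$ such that, for infinitely many $p$, some $r>\tau_p$ has $S(r)-S(2r)\ge w_0$. For these $p$ and $r$ we have $w_0\le w\le a\le A\le1$. So Proposition \ref{pr:lower} applies with $n=kp$, for an integer $k$ that depends only on $w_0$. It gives $\E d_n\ge\frac12c_1\sqrt{w_0/k}$ along this subsequence. Replacing one observation changes $d_n$ by at most $1/n$, so $d_n-\E d_n\to0$ a.s.

For the last assertion, apply (a) to the indices with $p>\sqrt n$ and (b) to the others.
\end{proof}

\begin{remark}
Part (b) with fixed $p$ contains Proposition 2 of \citet{SA}, and its proof is essentially theirs. The new content is in (a) and (c). In (a) the scatter estimate may be arbitrarily too large, or too small by any fixed factor. For normal data with $p\to\infty$ and $\limsup p/n<1$, the sample mean and covariance are adequate, although the latter is inconsistent in operator norm unless $p/n\to0$.
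\end{remark}

\begin{remark}
Case (c) does occur. Take $F_0=\gamma N(0,p^{-1}I)+(1-\gamma)N(0,I)$ with $\beta<\gamma<1$. Then $\tau_p\to1$, while $S(2)-S(4)\ge(1-\gamma)\{\Phi(4)-\Phi(2)\}$. The filter is consistent for each fixed $p$, but it flags a positive proportion of clean data when $n=kp$ and $k$ is a large constant.
\end{remark}

\section{Log-concave Distributions}
\label{sec:lc}

In this section $F_0$ has a log-concave density, with no symmetry. The tail region can now come close to the centre: for the isotropic cube it contains points of norm $\sqrt3$ in every dimension. So we argue differently. We show that a point of appreciable sample depth is controlled by averages of observations, and that such averages have high population depth.

Let $\Lambda^*(x)=-\log\inf_\theta\E e^{\theta^\top(X-x)}$ be the Cram\'er transform of $F_0$. Theorem 1.1 of \citet{BC}, with $\varepsilon=1/2$, states that
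\begin{equation}\label{eq:bc}
e^{-\Lambda^*(x)}\le\sqrt{8D_0(x)} .
\end{equation}
A two-sided refinement is given by \citet{GP}. The next proof reflects a density in a point, in the spirit of the regions of \citet{Mac}.

\begin{proposition}\label{pr:mean}
Let $\bar X_{2m}$ be the mean of $2m$ independent observations from $F_0$. For every $a>0$,
\[
\Pr\{D_0(\bar X_{2m})<a\}\le2^p(8a)^{m/2}.
\]
\end{proposition}

\begin{proof}
The density $f$ of the mean $\bar X_m$ of $m$ observations is log-concave. Hence the density $g$ of $\bar X_{2m}$ satisfies
\[
g(x)=2^p\int f(x+y)f(x-y)\,dy\le2^pf(x)\int\sqrt{f(x+y)f(x-y)}\,dy .
\]
Multiply the two factors under the root by $e^{\theta^\top y}$ and $e^{-\theta^\top y}$. By the Cauchy--Schwarz inequality, the last integral is at most $\E e^{\theta^\top(\bar X_m-x)}$. The infimum of this over $\theta$ is $e^{-m\Lambda^*(x)}$. By \eqref{eq:bc}, $g\le2^p(8D_0)^{m/2}f$, and we integrate over $\{D_0<a\}$.
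\end{proof}

The following separation property is the volume argument of \citet{BGP}, in the form that we need.

\begin{proposition}\label{pr:sep}
For every $K\ge e$ there is $\kappa_K\in(0,1]$ such that the following holds whenever $F_0$ is centred and $\kappa_Kp\ge2$. There are a set $G$ with $F_0(G)\ge1-e^{-p}$ and a measurable map $x\mapsto\theta_x$ on $G$ such that
\[
\theta_x^\top x>K,\qquad\Pr(|\theta_x^\top X|>e)\le e^{-\kappa_Kp}.
\]
Consequently, with the universal constant $\kappa_0=\kappa_e$, every log-concave $F$ on $\R^p$ satisfies
\begin{equation}\label{eq:alpha}
\alpha(F)\le e^{2-\kappa_0p}.
\end{equation}
\end{proposition}

\begin{proof}
We may take $F_0$ isotropic. Let $\Gamma_q$ be the convex body with support function $\theta\mapsto(\E|\theta^\top X|^q)^{1/q}$. \citet{Pao} proved that $\mathrm{vol}(\Gamma_q)^{1/p}\le C\sqrt{q/p}$ for $2\le q\le p$. \citet{KL} proved that an isotropic log-concave density is at most $C^p$. So $F_0(K\Gamma_q)\le(C_0K\sqrt{q/p})^p$ for a universal $C_0\ge1$.

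Take $\kappa_K=(eC_0K)^{-2}$, $q=\kappa_Kp$ and $G=\R^p\setminus K\Gamma_q$. Fix a dense sequence in $\{\theta:\E|\theta^\top X|^q=1\}$, and for $x\in G$ let $\theta_x$ be its first term with $\theta_x^\top x>K$. Markov's inequality gives the tail bound.

With $K=e$ we get $D_0\le e^{-\kappa_0p}$ on $G$. The region $\{D_0\ge\alpha(F_0)\}$ has probability at least $1/2$, so it meets $G$. This proves \eqref{eq:alpha} when $\kappa_0p\ge2$, and otherwise \eqref{eq:alpha} is trivial.
\end{proof}

Together, these two propositions bound the sample depth simultaneously at all shallow points.

\begin{proposition}\label{pr:peel}
Let $\kappa\in(0,1]$. There are $c,C$, depending only on $\kappa$, such that with probability at least $1-Cn^Ce^{-cp}$
\[
D_n(x)\le1/n\qquad\text{for all }x\text{ with }D_0(x)<e^{2-\kappa p}.
\]
\end{proposition}

\begin{proof}
Centre $F_0$, and put $a=e^{2-\kappa p}$, $m=\lceil4/\kappa\rceil$ and $K=4em$. By enlarging $C$ we may assume $\kappa_Kp\ge2$. Consider the event on which
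\begin{itemize}
\item[(i)] every $X_i$ belongs to $G$;
\item[(ii)] $|\theta_{X_i}^\top X_j|\le e$ for all $i\ne j$;
\item[(iii)] the mean of any $2m$ distinct observations lies in $\{D_0\ge a\}$.
\end{itemize}
By Propositions \ref{pr:mean} and \ref{pr:sep}, its complement has probability at most
\[
ne^{-p}+n^2e^{-\kappa_Kp}+n^{2m}(8e^2)^{m/2}e^{-p}.
\]

On this event let $D_n(x)\ge2/n$. For each $i$, the point $x$ lies in the convex hull of $\{X_j:j\ne i\}$, since otherwise some half-space containing $x$ would contain at most one observation. By (ii), $\theta_{X_i}^\top x\le e$.

Now write $x=\sum_j\lambda_jX_j$ as a convex combination, in any way. Then $\theta_{X_i}^\top x\ge K\lambda_i-e$, and so
\[
\lambda_i\le\frac{2e}{K}=\frac1{2m}\qquad\text{for every }i .
\]
A probability vector with entries at most $1/(2m)$ is a mixture of uniform distributions on sets of $2m$ indices. Thus $x$ is a convex combination of the means in (iii). Since $\{D_0\ge a\}$ is convex, $D_0(x)\ge a$.
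\end{proof}

\begin{theorem}\label{th:lc}
Let $F_0$ be log-concave, and let $F$ be a log-concave reference that may depend on the data in any way.
\begin{itemize}
\item[(a)] For all $n$ and $p$, $\E\,[n_0\,1\{b_n=0\}]\le C\sqrt n\,e^{-cp}$. In particular, if $F=F_0$,
\[
\E\,\frac{n_0}{n}\le\frac{Ce^{-cp}}{\sqrt n},\qquad\Pr(n_0>0)\le C\sqrt n\,e^{-cp}.
\]
\item[(b)] If $b_n\to0$ a.s., then $n_0/n\to0$ a.s., along every sequence of dimensions and distributions.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Suppose $b_n=0$, and put $s=\min\{1,e^{2-\kappa_0p}\}$. By \eqref{eq:alpha}, $D_0\le D_F<s$ on $C^\beta(F)$. On the event of Proposition \ref{pr:peel} with $\kappa=\kappa_0$, we therefore have $D_n\le1/n$ on $C^\beta(F)$.

If $x\in C^\beta(F)$ and $D_n(x)>0$, then $x$ is in the convex hull of the sample, so $D_F(x)\ge D_0(x)\ge\min_iD_0(X_i)$. This minimum is a.s.\ positive, because the observations lie in the interior of the support. Hence $nd_n<1$ and $n_0=0$ on that event.

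Since $n_0\le n$, the expectation in (a) is at most $Cn^Ce^{-cp}$. This proves the claim when $p\ge C_2\log(2n)$, for a large universal $C_2$. When $p<C_2\log(2n)$, \eqref{eq:vc} and \eqref{eq:basic} bound the expectation by
\[
n\E Z_n(s)\le Cp\sqrt n\,e^{-\kappa_0p/2}+Cp^2 .
\]
In this range $1\le\sqrt{2n}\,e^{-p/(2C_2)}$, so both terms are at most $C\sqrt n\,e^{-cp}$.

(b) By \eqref{eq:basic} and \eqref{eq:flat} we may assume $\sqrt n<p<n$. Fix $\epsilon\in(0,1/4)$, put $m=\lceil\epsilon n\rceil$, and define $a$ by $(8a)^{\epsilon/2}=1/8$.

Suppose that some $x$ has $D_0(x)<a$ and $D_n(x)\ge2m/n$. Then a half-space of probability less than $a$ contains $2m$ observations. It also contains their mean, which therefore has population depth less than $a$. By Proposition \ref{pr:mean}, this has probability at most
\[
\binom n{2m}2^p(8a)^{m/2}\le2^n\,2^n\,8^{-n}=2^{-n}.
\]
So a.s., for large $n$, $D_n<2m/n$ on $\{D_0<a\}$. By \eqref{eq:alpha}, $D_0\le b_n+e^{2-\kappa_0p}$ on $C^\beta(F)$, and this is eventually less than $a$. Hence $\limsup d_n\le2\epsilon$ a.s., and $\epsilon$ is arbitrary.
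\end{proof}

\begin{remark}
With a normal reference, the hypothesis of (b) needs no domination assumption in high dimension. Let $F=N(\bT,\bC)$, with estimators that are $(\delta,K)$-adequate for the mean and covariance of $F_0$. In isotropic coordinates $C^\beta(F)\subset\{|x|>\tau_p/K'\}$, as in the proof of Theorem \ref{th:ell}. Chebyshev's inequality gives $b_n\le(K'/\tau_p)^2$, which tends to zero as $p\to\infty$.
\end{remark}

\section{Examples}
\label{sec:ex}

We return to the three models used by \citet{SA}. In this section constants may depend on $\beta$ and on the other fixed parameters.

\subsection{Multivariate normal distributions}

Here $\tau_p^2$ is the $\beta$-quantile of $\chi^2_p$, so $\tau_p^2=p+O(\sqrt p)$.

Let $F=N(\bT,\bC)$ with $(\delta,K)$-adequate estimators. On $C^\beta(F)$ we eventually have $D_0\le S(\tau_p/K')\le e^{-\kappa p}$, for some $\kappa>0$. Also, $D_F$ is bounded away from zero on the convex hull of the sample. Proposition \ref{pr:peel} and the Borel--Cantelli lemma show that, for a suitable $C$,
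\[
p\ge C\log n\quad\Longrightarrow\quad n_0=0\ \text{ for all large }n,\ \text{a.s.}
\]
This covers the regimes $n=10p$ and $n=2p$.

For the converse, let $F=F_0$ and take $r=\tau_p+1$ in Proposition \ref{pr:lower}. Then $a$, $w$, $A$ and $S(\tau_p)$ are all $\exp\{-p/2+O(\sqrt p)\}$. The proposition gives $\E n_0\ge\frac12(c_1\sqrt{nap}-1)$, while \eqref{eq:basic} gives $\E n_0\le n\E Z_n(S(\tau_p))$. Together with \eqref{eq:vc}, these bounds yield
\[
\E n_0=\sqrt n\,\exp\{-p/4+O(\sqrt p)\}\qquad\text{if }p\ge p_0\text{ and }\log n\ge p/2+C\sqrt p .
\]
So Theorem \ref{th:lc}(a) is optimal apart from the values of its constants, and $\log n$ is the true order of the dimension at which false flags disappear.

\subsection{Normal scale mixtures and Student's distributions}

Let $X=VY$, where $Y\sim N(0,I)$ and $V>0$ is independent of $Y$, with a law that does not depend on $p$. Take the same family as reference. Then $S$ does not depend on $p$, and $\tau_p\asymp\sqrt p$ because $|X|/\sqrt p\to V$ in distribution. So $\omega_p\le S(\tau_p)\to0$, and Theorem \ref{th:ell}(a) applies with no moment condition. For Student's distribution we can also identify the uniform rate.

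\begin{proposition}
Let $F=F_0$ be the $p$-variate $t_\nu$ distribution. As $n\to\infty$,
\[
\sup_p\E\frac{n_0}{n}\asymp n^{-1/2}\quad(\nu>2),\qquad
\sup_p\E\frac{n_0}{n}=n^{-\nu/(\nu+2)+o(1)}\quad(0<\nu\le2).
\]
\end{proposition}

\begin{proof}
For $t\ge1$, each of $\Pr(V>t)$, $S(t)$, $S(t)-S(2t)$ and $F_0\{y_1^2+y_2^2\ge t^2\}$ is of order $t^{-\nu}$. Proposition \ref{pr:lower} with $r=2\tau_p$ gives
\[
\E(n_0/n)\ge c\sqrt{p^{1-\nu/2}/n}-1/n\qquad\text{if }p\ge p_0\text{ and }n\ge Cp^{1+\nu/2}\log^5p .
\]
The lower bounds follow on taking $p=\lceil p_0\rceil$ if $\nu\ge2$, and $p=\lfloor n^{2/(\nu+2)}/\log^5n\rfloor$ if $\nu<2$.

For the upper bounds, \eqref{eq:vc} and \eqref{eq:basic} give
\begin{equation}\label{eq:t1}
\E d_n\le C\sqrt{p^{1-\nu/2}\log(ep)/n}+Cp\log(ep)/n .
\end{equation}
For large $p$ we use $d_n\le\sup_u\hat F_n(H_{u,\tau_p})$ instead. The function $\psi(t)=\min\{1,(2t/\tau_p-1)^+\}$ is $(2/\tau_p)$-Lipschitz and lies between the indicators of $[\tau_p,\infty)$ and $[\tau_p/2,\infty)$. For $0<L\le\infty$,
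\[
d_n\le\frac{\#\{i:V_i>L\}}{n}+\sup_{|u|=1}\frac1n\sum_i\psi\big(u^\top X_i1\{V_i\le L\}\big).
\]
By symmetrization and the contraction principle, the supremum has mean at most $S(\tau_p/2)+C\tau_p^{-1}\{\E[|X|^2;V\le L]/n\}^{1/2}$. Therefore
\begin{equation}\label{eq:t2}
\E d_n\le\Pr(V>L)+Cp^{-\nu/2}+C\sqrt{\E[V^2;V\le L]/n}.
\end{equation}

If $\nu>2$, use \eqref{eq:t1} for $p\le n^{1/\nu}$, and \eqref{eq:t2} with $L=\infty$ otherwise. Both give $O(n^{-1/2})$. If $\nu\le2$, use \eqref{eq:t1} for $p\le n^{2/(\nu+2)}$, and \eqref{eq:t2} with $L=n^{1/(\nu+2)}$ otherwise. Since $\E[V^2;V\le L]\le CL^{2-\nu}\log(eL)$, both give $O(n^{-\nu/(\nu+2)}\log n)$.
\end{proof}

\subsection{Multivariate skew-normal distributions}

A skew-normal density is proportional to a normal density times $\Phi$ of an affine function, so it is log-concave. \citet{SA} apply the filter to this model with the true parameters, a case outside their Proposition 2. Theorem \ref{th:lc}(a) covers it, uniformly in the dimension and in the skewness. If the parameters are estimated, $b_n$ is at most the total variation distance between $F$ and $F_0$. Theorem \ref{th:lc}(b) applies whenever this distance tends to zero a.s.

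\section{Conclusions}
\label{sec:concl}

The consistency of the HS-filter does not require uniform convergence of the sample depth. For elliptical families it holds along all sequences of dimensions exactly when $\omega_p\to0$. For log-concave distributions it always holds under a correct reference, and the bound on the expected number of false flags decreases exponentially with the dimension.

Like the proposition that they improve, these results concern clean data and say nothing about the power to detect outliers. By \eqref{eq:flat}, for example, the $p$-variate filter removes at most one point from any data in general position when $p\ge n$. We have used the exact sample depth. The random Tukey depth is never smaller, so it inherits our lower bounds but not necessarily our upper bounds. Two questions remain open: whether generalized S-estimators are adequate when $p$ is proportional to $n$, and whether $\alpha(F_0)\to0$ alone implies consistency for arbitrary distributions.

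\end{document}
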